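\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\newcommand{\R}{{\bf R}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\operatorname{Im}}
\newcommand{\g}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\vskip 0.4cm\noindent{\bf #1}}
\newcommand{\pf}[1]{\vskip 0.2cm\noindent{\it #1}}
\newcommand{\fin}{\hfill$\Box$\vskip 0.2cm}

\begin{document}
\title{A CASCADE OF TRANSITIONS IN THE LAW OF THE SMOOTHED EIGENVALUE DENSITY OF REAL WISHART MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalue density of a real Gaussian Wishart matrix with proportional dimensions is smoothed by the Cauchy kernel on the scale $N^{-\alpha}$, $0<\alpha<1$, and sampled with a step of the same order across an interval in the bulk. We prove that the resulting vector is asymptotically Gaussian in total variation if and only if $\alpha<4/5$. More generally, for $K\ge2$ its law can be approximated by a density $e^{-Q}$ on a cube, with $Q$ a polynomial of degree at most $K$, if and only if $\alpha<2K/(2K+1)$. When the samples carry a fixed Gaussian noise, the threshold $4/5$ persists for i.i.d.\ entries with all moments finite and zero third moment.
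\end{abstract}

The spectrum of a large random matrix can be observed with different resolutions. In the global regime, which goes back to Wigner \cite{W}, one counts a positive fraction of the $N$ eigenvalues. In the local regime of Dyson \cite{D} one resolves individual eigenvalues. Between them lies the mesoscopic regime. Here the density is smoothed over intervals of length $\eta$ that contain about $M$ eigenvalues, where
$$
\eta=N^{-\alpha},\qquad M=N\eta,\qquad 0<\alpha<1 .
$$

Consider the $N\times N$ matrix
$$
H=YY^*,\qquad Y_{a\mu}=N^{-1/2}\xi_{a\mu},\qquad a\le N,\quad \mu\le m,
\eqno(1)
$$
where $m/N\to c\in(0,\infty)$ and the $\xi_{a\mu}$ are i.i.d.\ real variables with mean $0$, variance $1$ and a law independent of $N$. Let $\sigma_{\rm MP}$ be the Marchenko--Pastur law \cite{MP} with parameter $c_N=m/N$. Its density in the bulk is denoted by $\varrho$, and its Stieltjes transform $g$ solves $zg^2+(z+1-c_N)g+1=0$. With $G(z)=(H-z)^{-1}$, the smoothed density is $R_N(\lambda)=N^{-1}\I\Tr G(\lambda+\ii\eta)$.

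Fix $h>0$ and a compact interval $I\subset((1-\sqrt c)^2,(1+\sqrt c)^2)$. Take points $\lambda_j=\lambda_1+(j-1)h\eta$, $1\le j\le k$, all in $I$, and put
$$
\g_j=M\,[R_N(\lambda_j)-\I g(\lambda_j+\ii\eta)],\qquad \g=(\g_1,\dots,\g_k).
\eqno(2)
$$
For Gaussian entries and fixed $k$, Boutet de Monvel and Khorunzhy \cite{BK} stated that $\g-\E\g$ has a Gaussian limit with covariance
$$
C_{ij}=\frac{4-h^2(i-j)^2}{[4+h^2(i-j)^2]^2}.
\eqno(3)
$$
This limit is the same for all $\alpha$. Their method, however, uses a number $K(\alpha)$ of moment relations that grows as $\alpha\to1$.

We ask whether such a number can be seen in the smoothed density itself. Does its law become more complicated as $\alpha$ grows, if one looks at the whole curve? We therefore let $k=k(N)$ be arbitrary, up to the order $N^\alpha$ at which the points fill $I$.

To measure the complexity of a law, let ${\cal P}_K$ be the class of probability densities on $\R^k$ of the form $e^{-Q}{\bf 1}_{\cal B}$. Here $Q$ is any real polynomial of degree at most $K$ and ${\cal B}$ is any Borel set. Let $d_K$ be the total variation distance from the law of $\g$ to ${\cal P}_K$. Let $d_G$ be its distance to the set of all Gaussian laws, with arbitrary mean and covariance. These numbers lie in $[0,1]$ and do not depend on the centering in (2). Put $J=[-\log N,\log N]^k$.

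\head{Theorem 1.} {\it Let the entries be Gaussian and $0<\alpha<1$. For every $T$ there are polynomials $V=V_N$, of degree bounded in $N$ and uniformly convex on $J$, such that for large $N$ the law of $\g$ is within $N^{-T}$ in total variation of the density proportional to $e^{-V}{\bf 1}_J$.}

\head{Theorem 2.} {\it Let the entries be Gaussian, $1/2<\alpha<1$ and $K\ge2$. Put $\Delta_K=\sqrt k\,M^{-K}$. Then for large $N$, uniformly in $k$,
$$
d_K\asymp\min\{1,\Delta_K\},\qquad d_G\asymp\min\{1,\Delta_2\}.
\eqno(4)
$$
The upper bound for $d_K$ is achieved with ${\cal B}=J$. Moreover, $d_K\to1$ if $\Delta_K\to\infty$, and $d_G\to1$ if $\Delta_2\to\infty$. For $0<\alpha\le1/2$ all these distances tend to zero.}

\head{Corollary.} {\it Let the entries be Gaussian, $0<\alpha<1$ and $k\asymp N^\alpha$. Then $d_G\to0$ if and only if $\alpha<4/5$. For $K\ge2$, $d_K\to0$ if and only if $\alpha<2K/(2K+1)$. Above its threshold each distance tends to $1$.}

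\vskip 0.3cm
Thus the least admissible degree $K\ge 2$ is $\max\{2,1+\lfloor\alpha/(2-2\alpha)\rfloor\}$, which jumps at $\alpha=4/5,\,6/7,\,8/9,\dots$ The first transition is universal in the following sense. For $\pm1$ entries $\g$ is discrete, so it has to be blurred before total variation is used.

\head{Theorem 3.} {\it Let $\xi_{a\mu}$ have all moments finite and $\E\xi_{a\mu}^3=0$. Let $k\asymp N^\alpha$, let $\sigma>0$ be fixed, and let $Z$ be an independent standard Gaussian vector in $\R^k$. If $0<\alpha<4/5$, the law of $\g+\sigma Z$ is within $o(1)$ in total variation of a Gaussian law that does not depend on the distribution of the entries. If $4/5<\alpha<1$, its distance to the set of all Gaussian laws tends to $1$.}

\pf{Remark.} For Gaussian entries and $\alpha>1/2$ we shall find that the cumulant of $\g_j$ of order $p\ge3$ equals
$$
\frac{(-1)^{p-1}(p-2)!}{2\,(M\varrho(\lambda_j))^{p-1}}\Big(\int\rho^p\,dt+o(1)\Big),
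\qquad \rho(t)=\frac{1-t^2}{\pi(1+t^2)^2}.
\eqno(5)
$$
The integral is positive, because the Fourier transform of $\rho$ is $|s|e^{-|s|}\ge0$. Formula (5) agrees with the entropy term in Dyson's free energy \cite{D}. That term vanishes for complex matrices, and we shall see that the cascade is then absent.

\vskip 0.3cm
Let us compare these statements with earlier work. For fixed $k$, the mesoscopic central limit theorem is known for all $\alpha\in(0,1)$ and general entries. See He and Knowles \cite{HK1} for Wigner matrices, and Li, Schnelli and Xu \cite{LSX} for (1). Corrections to the two-point function that distinguish real from complex matrices are computed in \cite{HK2}. In the global regime, expansions of cumulants to all orders are proved in \cite{BG}, and rates of normal approximation in \cite{AHMP,LLW}.

The closest result in growing dimension is that of Johansson and Lambert \cite{JL}. They show that the first $k$ traces of a Haar unitary matrix are close to their Gaussian limit in total variation for $k$ almost up to $N^{1/2}$. In Wasserstein distance they reach $k\ll N^{2/3}$, also for circular $\beta$-ensembles. These are sufficient conditions for one particular Gaussian approximation. We know of no earlier result that locates the point where {\it every} Gaussian approximation of such a vector fails, or that describes its law beyond that point. A different infinite sequence of transitions was found by Ch\'etelat and Wells \cite{CW}. It concerns the matrix entries of $H$ when $m/N\to\infty$.

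For non-Gaussian entries we prove nothing about the thresholds with $K\ge3$, about the point $\alpha=4/5$, or about a nonzero third moment.

\vskip 0.3cm
We now turn to the method and the proofs. We iterate the resolvent relations against an arbitrary function of $\g$. This gives an integration by parts formula for the law of $\g$, accurate to any power of $N$, and a Poincar\'e inequality converts it into Theorem 1. The use of these relations as Stein identities has precedents in \cite{BH,LLW}. The cancellation that fixes the exponents is a form of the free field structure of loop equations, familiar in physics \cite{MM}.

We write $a\lesssim b$ if $|a|\le{\rm const}\cdot b$ for large $N$. We write $a\prec b$, or $a=O_\prec(b)$, if for all $\epsilon,T>0$ and large $N$ one has $|a|\le N^\epsilon b$ with probability at least $1-N^{-T}$. All bounds are uniform in $k$ and in the indices. Vectors and tensors carry the Euclidean norm $|\cdot|$. Every polynomial $P$ has degree bounded in $N$, and $\|P\|$ is the sum of the moduli of its coefficients. We put $\ep=M^{-1}+\eta$ and always take $T\ge1$.

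Four known facts will be used.

(F1) {\it The local law} \cite[Theorem 2.4, Remarks 2.6 and 2.11]{BEKYY}. If all moments of the entries are finite, then $\Tr G-Ng\prec\eta^{-1}$ and $G_{aa}-g\prec M^{-1/2}$, simultaneously for ${\rm Re}\,z$ near $I$ and $\eta/2\le|\I z|\le2\eta$. The same holds for $Y^*Y$, with its own Marchenko--Pastur transform.

(F2) {\it Caffarelli's theorem} \cite{Ca}. A probability measure $\nu\propto e^{-U}$ on a convex set, with $\nabla^2U\ge a>0$, is an $a^{-1/2}$-Lipschitz image of the standard Gaussian measure. Hence its centered coordinates have Gaussian tails, and the Gaussian Poincar\'e inequalities give
$$
\Big\|f-\int f\,d\nu\Big\|_{L^p(\nu)}\lesssim a^{-1/2}\|\nabla f\|_{L^p(\nu)},\qquad p=1,2.
\eqno(6)
$$

(F3) {\it The Carbery--Wright inequality} \cite{CaW}. For a log-concave probability measure $\nu$ and a nonzero polynomial $P$ of degree at most $n$, one has $\nu\{|P|\le t\|P\|_{L^2(\nu)}\}\le{\rm const}(n)\,t^{1/n}$, in any dimension.

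(F4) {\it Jaffard's theorem} \cite{Ja}. If an invertible operator on $\ell^2({\bf Z})$ has entries $O((1+|i-j|)^{-2})$, then so does its inverse.

The matrix (3) satisfies
$$
x\cdot Cx=\int_0^\infty se^{-2s}\Big|\sum_jx_je^{\ii sjh}\Big|^2ds\asymp|x|^2,
$$
where the lower bound comes from $2\pi/h\le s\le4\pi/h$. Apply (F4) to the direct sum of these matrices over all $k$. It follows that $\sum_j|(C^{-1})_{ij}|\lesssim1$.

\vskip 0.3cm
Next we set up the notation for the relations. Put $t_j=\lambda_j/\eta$ and $\Omega=\{t_j\pm\ii\}$. Let ${\cal F}$ be the algebra of rational functions of $t$ that vanish at infinity and have their poles in $\Omega$. It has the basis $e_u(t)=(t-\omega)^{-l}$, $u=(\omega,l)$. The orders $l$ that occur will always be bounded in $N$. For $f=\sum f^ue_u$ put $\|f\|=\sum|f^u|$. Write $f=f_++f_-$, where $f_\pm\in{\cal F}$ has no poles in the half-plane ${\bf C}_\pm$. Define
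\begin{gather*}
{\cal N}[f]=N\int f(\lambda/\eta)\,d\sigma_{\rm MP}(\lambda),\qquad X[f]=\Tr f(H/\eta)-{\cal N}[f],\\
B(f,\varphi)=\frac1{\pi\ii}\int_\R f\,(\varphi_+'-\varphi_-')\,dt .
\end{gather*}
The form $B$ is symmetric. For $e_\zeta(t)=(t-\zeta)^{-1}$ and $\zeta\in{\bf C}_\pm$ one has $B(e_\zeta,\varphi)=2\varphi_\pm'(\zeta)$. For $f_j(t)=[1+(t-t_j)^2]^{-1}$ one has $X[f_j]=\g_j$ and $B(f_i,f_j)=C_{ij}$.

By (F1) and Cauchy's formula, $X_u:=X[e_u]\prec1$. Also $|X_u|\le2N$ always. Partial fractions give
$$
|B(e_{u_1},e_{u_2})|+\|e_{u_1}e_{u_2}\|+\eta\lesssim(1+|\omega_1-\omega_2|)^{-1},
\eqno(7)
$$
and the sum of the right side over $\omega_2\in\Omega$ is $O(\log N)$.

Let $F$ be a smooth real function on $\R^k$ whose derivatives grow at most polynomially. For a polynomial $\Pi$ in the commuting symbols $X_u$ and $\theta_1,\dots,\theta_k$, put
$$
\la\Pi\ra=\E[\Pi(X,\partial)F(\g)].
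$$
Here $\theta_j$ is replaced by $\partial_j$, which acts on $F$ only. On such polynomials define the operators
$$
D_u=\frac{\partial}{\partial X_u}+\sum_jf_j^u\theta_j,\qquad
\hat X[f]=\sum_uB(f,e_u)D_u,\qquad A[f]=X[f]-\hat X[f].
$$
The $D_u$ commute with each other. We abbreviate $X(\zeta)=X[e_\zeta]$, and likewise for $\hat X$ and $A$. These are read as power series in $\zeta-\omega$, through $e_\zeta=\sum_{l\ge1}(\zeta-\omega)^{l-1}e_{(\omega,l)}$. Finally put $v_\zeta=e_\zeta+1/\zeta$, and note that $1/\zeta=O(\eta)$ near $\Omega$.

Until the proof of Theorem 3 the entries are Gaussian.

\head{Lemma 1.} {\it For $\omega=t_j\pm\ii$ and every $\Pi$, as power series in $\zeta-\omega$,
$$
\la A(\zeta)\Pi\ra=q^{-1}\Big\la\Big\{-X(\zeta)^2-X'(\zeta)+2\sum_uX[v_\zeta e_u']D_u\Big\}\Pi\Big\ra+\la{\cal E}\Pi\ra .
\eqno(8)
$$
Here $q(\zeta)=\pm2\pi\ii M\varrho(\lambda_j)(1+O(\eta))$ is analytic for $|\zeta-\omega|\le1/2$. Each Taylor coefficient of ${\cal E}$ is a linear combination of $1$, $X_u$, $D_u$ with total weight $O(\eta\log N)$. The operator in braces is equal to
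$$
-\hat X'(\zeta)-A'(\zeta)-A(\zeta)\big(X(\zeta)+\hat X(\zeta)\big)+2\sum_uA[v_\zeta e_u']D_u .
\eqno(9)
$$}

\pf{Proof.} Let $z=\eta\zeta$ and ${\cal V}_\zeta=\eta^2z^{-1}\sum(GY)_{a\mu}\,\partial/\partial Y_{a\mu}$. Direct differentiation gives ${\cal V}_\zeta X[f]=2\Tr(v_\zeta f')(H/\eta)$ and, with $S=\Tr G(z)$,
$$
\sum\frac{\partial(GY)_{a\mu}}{\partial Y_{a\mu}}=(m-N-1)S-zS^2-zS',\qquad\sum Y_{a\mu}(GY)_{a\mu}=N+zS.
$$
Integrate by parts in $Y$, insert $S=Ng+X(\zeta)/\eta$, and use the equation for $g$. For smooth $\Phi(Y)$ with polynomially growing derivatives this yields
$$
\E{\cal V}_\zeta\Phi=\E\big\{X(\zeta)^2+X'(\zeta)+qX(\zeta)+X(\zeta)/\zeta+N\eta^2(g'+g/z)\big\}\Phi,
\eqno(10)
$$
where $q=M(2g+1+(1-c_N)/z)$. The function $g$ continues analytically across $I$ from either side, and the boundary values of $q/M$ are $\pm2\pi\ii\varrho$. This gives the form of $q$.

For $\zeta,w$ within distance $1/2$ of $\Omega$,
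$$
{\cal N}[v_\zeta e_w']=-M\,\partial_w\frac{g(\eta\zeta)-g(\eta w)}{\zeta-w}-\frac{M\eta\,g'(\eta w)}{\zeta}.
$$
This is $O(M\eta^2)$ if $\zeta$ and $w$ lie in the same half-plane. If they do not, then $M(g(\eta\zeta)-g(\eta w))=q(\zeta)+O(M\eta|\zeta-w|)$. In both cases
$$
2q^{-1}{\cal N}[v_\zeta e_w']=B(e_\zeta,e_w)+O\big(\eta/(1+|\zeta-w|)\big).
\eqno(11)
$$
By Cauchy's formula (11) may be differentiated in both variables. Now (8) follows from (10) with $\Phi=\Pi(X,\partial)F(\g)$ and the chain rule.

For $\varphi\in{\cal F}$ and $\zeta\in{\bf C}_\pm$, the residue theorem gives
$$
2B(v_\zeta\varphi',\varphi)=\frac2{\pi\ii}\int v_\zeta\big((\varphi_+')^2-(\varphi_-')^2\big)dt=4\varphi_\pm'(\zeta)^2=B(e_\zeta,\varphi)^2.
$$
Since the $D_u$ commute, this means that $2\sum_u\hat X[v_\zeta e_u']D_u=\hat X(\zeta)^2$. Further, $B$ vanishes on two basis functions with the same pole. So $X(\zeta)$ and $\hat X(\zeta)$ commute, and $X(\zeta)^2-\hat X(\zeta)^2=A(\zeta)(X(\zeta)+\hat X(\zeta))$. This proves (9).\fin

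The form (8) allows us to remove derivatives from $F$.

\head{Lemma 2.} {\it If $\Pi$ has degree $r$ in $\theta$, then for every $T$
$$
\la\Pi\ra\prec\|\Pi\|\Big(\|F(\g)\|_{L^2}+N^{-T}\max_{|\beta|\le r}\|\partial^\beta F(\g)\|_{L^2}\Big).
$$}

\pf{Proof.} The part of $\hat X[f_j]$ that contains $\theta$ is $(C\theta)_j$. Combine (8) at $\zeta=t_j\pm\ii$ and multiply by $C^{-1}$. For any $\Pi_0$ we obtain $\la\theta_i\Pi_0\ra=\la\Pi_1\ra+\la\Pi_2\ra$, where by (7)
\begin{gather*}
\deg_\theta\Pi_1\le\deg_\theta\Pi_0,\qquad \|\Pi_1\|\prec\|\Pi_0\|,\\
\deg_\theta\Pi_2\le\deg_\theta\Pi_0+1,\qquad \|\Pi_2\|\prec\ep\|\Pi_0\|.
\end{gather*}
So each step either lowers the degree in $\theta$ or gains a factor $\ep$ without raising it. After finitely many steps, what is left is a polynomial free of $\theta$, of norm $O_\prec(\|\Pi\|)$, and a remainder of norm at most $N^{-T}\|\Pi\|$. Apply the Schwarz inequality and $X_u\prec1$.\fin

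The form (9) allows us to do the opposite, and remove the variables $X_u$.

\head{Lemma 3.} {\it For every $T$ there are real polynomials $W_j(\theta)$ and polynomials $\Pi_j$, independent of $F$, such that
$$
\E\g_jF(\g)=\la W_j\ra+\la\Pi_j\ra,\qquad\|\Pi_j\|\le N^{-T}.
\eqno(12)
$$
Write $W_j=(C\theta)_j+\sum_{d\ge0}W_{j,d}$ with $W_{j,d}$ homogeneous of degree $d$. Then
$$
\|W_{j,d}\|\prec\ep M^{-(d-1)_+}.
\eqno(13)
$$
If $\alpha>1/2$ and $1\le d\le T$, the coefficients of $W_{j,d}$ have $\ell^2$ norm $|W_{j,d}|_2\asymp M^{-d}$, and the coefficient of $\theta_j^d$ is
$$
\frac{(-1)^d}{2d\,(M\varrho(\lambda_j))^d}\Big(\int\rho^{d+1}dt+o(1)\Big).
\eqno(14)
$$}

\pf{Proof.} Start from $\la X[f_j]\ra$ and apply two rules to the monomials that arise.

(a) Replace $\la X_u\Pi\ra$ by $\la\hat X[e_u]\Pi\ra+\la A[e_u]\Pi\ra$.

(b) Replace $\la A[e_u]\Pi\ra$ by the corresponding Taylor coefficient of (8), with the braces written as (9).

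By (7), each step costs a factor $O(\log N)$ in norm. Rule (b) also gains a small factor, $M^{-1}$ or $\eta$. The first term in (a) has lower degree in $X$. We stop a branch when it has collected so many small factors that it can be put into $\Pi_j$. After a bounded number of steps, all other branches end in polynomials of $\theta$ alone. Taking real parts gives (12).

Count the total degree in $X$ and $\theta$, giving $A$ degree one. It can rise only through the last two terms of (9). These raise it by at most one, gain $M^{-1}$, and keep the factor $A$. That factor is removed only by the term $-\hat X'$, which gains $M^{-1}$, or by ${\cal E}$, which gains $\eta$. Every completed branch other than $(C\theta)_j$ contains a removal. If it ends in degree $d$, it also contains at least $d-1$ raising steps. This proves (13).

Now let $\alpha>1/2$, so that $\eta M$ is a negative power of $N$. The leading branches of degree $d$ consist of $d-1$ raising steps, one step $-\hat X'$, and then only the first term of (a). No $D_u$ in them can act by differentiation, since this would lower the degree. All other branches of degree $d$ have total norm $O_\prec(M^{-d-1}+\eta M^{1-d})=o(M^{-d})$.

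In the leading branches, therefore, both $X[f]$ and $\hat X[f]$ become $B(f,\varphi)$, where $\varphi=\sum\theta_if_i$. Their sum is $L_d[f_j]$, where the linear maps $L_d$ on ${\cal F}$ are defined by
$$
\begin{aligned}
qL_1[e_\zeta]&=-\partial_\zeta B(e_\zeta,\varphi),\\
qL_{d+1}[e_\zeta]&=2L_d[v_\zeta\varphi']-2B(e_\zeta,\varphi)L_d[e_\zeta].
\end{aligned}
\eqno(15)
$$
We claim that $|L_d[e_u]|_2\lesssim M^{-d}$. For $d=1$ this follows from (7). If it holds for $d$, then (7) and (15) give $L_{d+1}[e_u]=\sum_i\theta_iP_i$ with $|P_i|_2\lesssim M^{-d-1}(1+|\omega-t_i|)^{-1}$. A monomial arises from at most $d+1$ values of $i$. Hence $|\sum\theta_iP_i|_2^2\le(d+1)\sum|P_i|_2^2\lesssim M^{-2d-2}$, as claimed.

To find the coefficient of $\theta_j^d$, put $\varphi=f=f_j$. Only the poles $t_j\pm\ii$ now occur. With an error $O(\eta M^{-d})$ we may replace $v_\zeta$ by $e_\zeta$ and $q$ by $\pm2\pi\ii M_j$, where $M_j=M\varrho(\lambda_j)$. Translate $t_j$ to $0$, so that $f_+'-f_-'=\pi\ii\rho$. The solution of (15) is then
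$$
L_d[\psi]=\frac1{2\pi\ii}\int\psi\,(w_+-w_-)\,dt,\qquad w=(-M_j)^{-d}\rho^{d-1}\rho'.
$$
Indeed, this formula says that $L_d[e_\zeta]=w_\pm(\zeta)$ in ${\bf C}_\pm$, which is correct for $d=1$. In ${\bf C}_\pm$ the right side of the recursion equals
$$
\pm2\big(f'(w_+-w_-)\big)_\pm-4f'_\pm w_\pm=\mp2\big((f_+'-f_-')w\big)_\pm=\mp2\pi\ii\,(\rho w)_\pm .
$$
So each step multiplies $w$ by $-\rho/M_j$. Finally,
$$
L_d[f]=\frac{B(f,\rho^d)}{2d(-M_j)^d}=\frac{B(\rho^d,f)}{2d(-M_j)^d}=\frac{1}{2d(-M_j)^d}\int\rho^{d+1}dt .
$$
This proves (14), and with it the lower bound on $|W_{j,d}|_2$.\fin

Let $\kappa_{j,\beta}$ be the joint cumulant of $\g_j$ and the factors of the monomial $\g^\beta$. For polynomial $F$ one always has
$$
\E\g_jF(\g)=\sum_\beta\frac{\kappa_{j,\beta}}{\beta!}\,\E\partial^\beta F(\g).
\eqno(16)
$$
Compare this with (12) for monomials $F$ of increasing degree. We find that the coefficient of $\theta^\beta$ in $W_j$ is $\kappa_{j,\beta}/\beta!+O_\prec(N^{-T})$. Thus (14) implies (5).

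We next solve (12) for the derivative.

\head{Lemma 4.} {\it For every $T$ there are a real polynomial $V(x)$ and polynomials $\Pi_i$, independent of $F$, such that
$$
\E\partial_iF(\g)=\E F(\g)\,\partial_iV(\g)+\la\Pi_i\ra,\qquad\|\Pi_i\|\le N^{-T}.
\eqno(17)
$$
One has $\|\partial_iV-(C^{-1}x)_i\|\prec\ep$. For $d\ge2$, the part of degree $d$ of $\partial_iV$ is
$$
-\sum_j(C^{-1})_{ij}W_{j,d}(C^{-1}x),
\eqno(18)
$$
up to a polynomial of norm $O_\prec(\ep^2M^{1-d}+N^{-T})$. Here $W_j$ is given by Lemma 3 with a larger $T$.}

\pf{Proof.} We first obtain (17) with some polynomials $b_i$ in place of $\partial_iV$, and with accuracy $N^{-T'}$ for any given $T'$. Up to its remainder, (12) for a test function $F_1$ reads
$$
\E\partial_iF_1=\E(C^{-1}x)_iF_1-\sum_{j,d}(C^{-1})_{ij}\,\E W_{j,d}(\partial)F_1,
$$
where all functions are evaluated at $x=\g$. Starting from $\E\partial_iF$, apply this repeatedly to the outermost derivative in expressions $\E\partial^\beta(x^{\beta'}F)$. After each step commute the new factor $x_l$ to the right of the derivatives.

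The first term lowers $|\beta|$ and does not raise $|\beta|+|\beta'|$. The term with $W_{j,d}$ changes $|\beta|+|\beta'|$ by $d-1$ and gains the factor (13). Stopping as before, we end with $\E b_iF$. The remainders have the form $\la\Pi_i\ra$ by Leibniz' rule.

A contribution to $b_i$ of degree $d\ge1$ that contains $n\ge1$ factors $W$ has norm $O_\prec(\ep^nM^{1-d})$. Those with $n=1$ and no commutator give (18). Those with $n=1$ and a commutator come from $W_{j,d'}$ with $d'\ge d+2$, and have norm $O_\prec(\ep M^{-d-1})$. So the $b_i$ have the stated properties.

It remains to show that $b$ is almost a gradient. Let $P=\partial_lb_i-\partial_ib_l$. Two applications of the identity just proved give
$$
\E\partial_i\partial_lP=\E(b_ib_l-\partial_lb_i)P+O_\prec(N^{-T'}).
$$
Exchanging $i$ and $l$ and subtracting, we get $\E P(\g)^2\prec N^{-T'}$. By Lemma 2, $\E\partial^\beta P(\g)\prec N^{-T'/2}$ for all $\beta$.

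Let $\sum c_{\beta'}\theta^{\beta'}$ be the inverse of the power series $\E e^{\theta\cdot\g}$. Then $c_{\beta'}\prec1$, and Taylor's formula gives
$$
\partial^\beta P(0)=\sum_{\beta'}c_{\beta'}\,\E\partial^{\beta+\beta'}P(\g).
$$
For any fixed $n$, the terms with $|\beta'|\le n$ contribute $O_\prec(k^nN^{-T'/2})$. The others involve only the part of $P$ of degree greater than $n$, and contribute $O_\prec(M^{-n})$. This bounds every coefficient of $P$.

Let $b_{i,d}$ be the homogeneous parts of $b_i$, and put $V=\sum_{d\le d_0}(d+1)^{-1}\sum_ix_ib_{i,d}$. By Euler's identity,
$$
\partial_lV-\sum_{d\le d_0}b_{l,d}=\sum_{d\le d_0}\frac1{d+1}\sum_ix_i(\partial_lb_{i,d}-\partial_ib_{l,d}).
$$
Therefore $\|\partial_lV-b_l\|\prec M^{-d_0}+k^{d_0}(M^{-n}+k^nN^{-T'/2})$. Choose $d_0$, then $n$, then $T'$ so that this is at most $N^{-T-1}$.\fin

\pf{Proof of Theorem 1.} We first show that a very small noise is harmless. The argument is the usual one of Malliavin calculus \cite{Nu}.

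Let ${\cal Y}_j=\I(q^{-1}{\cal V}_\zeta)$ at $\zeta=t_j+\ii$, and let $\Gamma_{ji}={\cal Y}_j\g_i$. By (7) and (11), $\Gamma_{ji}-C_{ji}\prec\ep/(1+|i-j|)$. Hence $\Gamma-C$ has operator norm $O_\prec(\ep)$. Let $\chi$ be a smooth cutoff function of $|\Gamma^{-1}|^2/N^2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $\chi=1$ outside an event whose probability is smaller than any power of $N$.

We have $\partial_iF=\sum_j(\Gamma^{-1})_{ij}{\cal Y}_jF$. Apply (10) to $\Phi=\chi(\Gamma^{-1})_{ij}F$. The entries of $\Gamma$ and ${\cal Y}_l\Gamma$, and the braces in (10), are built from traces of bounded functions of $H$. They are thus bounded by a fixed power of $N$. It follows that $|\E\chi\,\partial_iF(\g)|\le N^{c_0}\sup|F|$ with an absolute constant $c_0>0$. Integrating along segments, we see that for $\sigma=N^{-T-c_0-3}$ the laws of $\g$ and $\g+\sigma Z$ are within $O(N^{-T-2})$.

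Take $V$ from Lemma 4 with $T+3$ in place of $T$, and write $V=\frac12x\cdot C^{-1}x+U(x)$. For $\delta>0$ let $\psi(t)=t$ on $|t|\le N^\delta$, with $|\psi|\le2N^\delta$ and $|\psi'|,|\psi''|\lesssim1$. Define
$$
\tilde V(x)=\tfrac12x\cdot C^{-1}x+U(\psi(x_1),\dots,\psi(x_k)),\qquad d\nu={\cal Z}^{-1}e^{-\tilde V}dx,
$$
where $\nu$ is a probability measure. For small $\delta$, the first derivatives of the second term and the absolute row sums of its Hessian are $O_\prec(\ep N^{\delta\deg V})=o(1)$. So $\nabla^2\tilde V$ is bounded above and below by positive constants. From $\int\nabla\tilde V\,d\nu=0$ we get $\int x_i\,d\nu=o(1)$. By (F2), the coordinates have bounded moments under $\nu$, and $\nu(J^c)$ is smaller than any power of $N$.

Let $p$ be the density of $\g+\sigma Z$. For smooth compactly supported $\phi$ with $|\phi|\le1$, put $F(x)=\E\phi(x+\sigma Z)$. Then $|\partial^\beta F|\lesssim\sigma^{-|\beta|}$. Lemma 2, with its exponent chosen large enough, shows that the remainder in (17) is $O_\prec(N^{-T-3})$. Since $\g_j\prec1$, replacing $\partial_iV(\g)$ by $\partial_i\tilde V(\g+\sigma Z)$ costs $O_\prec(\sigma)$. Taking the supremum over $\phi$, we obtain
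$$
\int|\partial_ip+p\,\partial_i\tilde V|\,dx\prec N^{-T-3}.
$$
Apply the $L^1$ case of (6) to $f={\cal Z}pe^{\tilde V}$. It shows that $p$ is within $O_\prec(kN^{-T-3})$ of $\nu$. Since $\tilde V=V$ on $J$, the theorem follows.\fin

\pf{Proof of Theorem 2.} Construct $V$ and $\nu$ as above with $T=K+2$. Then $N^{-T}=o(\Delta_K)$, so we may replace the law of $\g$ by $\nu$. In this proof $\|\cdot\|_2$ is the norm of $L^2(\nu)$.

Let $\alpha>1/2$. By (13) and (18), $\nabla^{K+1}V$ is equal to the constant tensor $-(C^{-1})^{\otimes(K+1)}(\nabla^KW_{j,K})_{j\le k}$, up to an error of $L^2$ norm $O_\prec(\sqrt kM^{-K-1})$. Lemma 3 therefore gives
$$
\|\nabla^{K+1}V\|_2\asymp\Delta_K .
\eqno(19)
$$
For $\alpha\le1/2$ the same formulas give $\|\nabla^3V\|_2\prec\sqrt k/N$.

For the upper bounds, let $Q$ be the polynomial of degree at most $K$ determined by the triangular system $\int\partial^\beta(V-Q)\,d\nu=0$, $|\beta|\le K$. Repeated use of the $L^2$ case of (6) gives $\|\nabla(V-Q)\|_2\lesssim\|\nabla^{K+1}V\|_2$.

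The polynomial $\partial_iQ$ is obtained from $\partial_iV$ by the same projection with $K-1$ in place of $K$. This projection fixes linear functions. It maps a monomial to a polynomial in the same variables with bounded coefficients. Hence $\|\partial_iQ-(C^{-1}x)_i\|\prec\ep$, and $Q$ is uniformly convex on $J$.

Apply the $L^1$ case of (6) to the measure proportional to $e^{-Q}{\bf 1}_J$, taking for $f$ the relative density of $\nu(\,\cdot\,|J)$. The distance between these two measures is $O(\|\nabla(V-Q)\|_2)$. If $K=2$, then $Q$ is uniformly convex everywhere. The same argument on $\R^k$ then compares $\nu$ with the Gaussian law proportional to $e^{-Q}$, since $\|\nabla(\tilde V-V)\|_2$ is negligible. This proves the upper bounds in (4) and the assertion for $\alpha\le1/2$.

For the lower bounds we need the reverse inequality
$$
\|\nabla^{K+1}P\|_2\lesssim\|P\|_2
\eqno(20)
$$
for polynomials $P$ of bounded degree. Let ${\cal L}=\sum_i(\partial_i^2-\partial_i\tilde V\,\partial_i)$, and let $\nabla^2\tilde V\le a$. Integration by parts and Bochner's identity give
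$$
\|\nabla P\|_2^2\le\|P\|_2\|{\cal L}P\|_2,\qquad\|{\cal L}P\|_2^2\le\|\nabla^2P\|_2^2+a\|\nabla P\|_2^2 .
$$
Apply this to all derivatives of order $r$ and sum. For $n_r=\|\nabla^rP\|_2$ we get $n_{r+1}^2\le n_r(n_{r+2}^2+an_{r+1}^2)^{1/2}$. Since $n_r=0$ for $r>\deg P$, descending induction gives $n_{r+1}^2\le a(\deg P-r)n_r^2$. This proves (20).

Now let $\nu'=e^{-Q}{\bf 1}_{\cal B}$ be any member of ${\cal P}_K$. On $J$ we have $d\nu'/d\nu=e^P{\bf 1}_{\cal B}$, where $P=V+\log{\cal Z}-Q$. By (19) and (20), $\|P\|_2\gtrsim\Delta_K$, whatever the coefficients of $Q$. Since $|e^P{\bf 1}_{\cal B}-1|\ge\frac12\min\{1,|P|\}$, (F3) gives
$$
\int_J|d\nu'-d\nu|\gtrsim\min\{1,\Delta_K\}.
$$
Moreover, for every $t>0$,
$$
\int\min\{d\nu,d\nu'\}\le\nu(J^c)+\nu\{|P|\le t\}+2e^{-t}.
$$
If $\Delta_K\to\infty$, take $t=\Delta_K^{1/2}$. By (F3) the right side tends to zero, uniformly in $\nu'$. Finally, a Gaussian law either belongs to ${\cal P}_2$ or is singular with respect to $\nu$.\fin

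\pf{Remark.} For complex Gaussian entries the braces in (10) reduce to $X(\zeta)^2+qX(\zeta)$, while ${\cal V}_\zeta X[f]$, $B$ and $C$ are halved. The terms $\hat X'$ and $A'$ disappear from (9), so only ${\cal E}$ can remove the factor $A$. The nonlinear parts of $W_j$ and $\partial_iV$ then have norm $O_\prec(\eta/M)$. The proof above gives $d_G\prec\sqrt k/N$ for all $0<\alpha<1$.

\vskip 0.3cm
We pass to general entries, using the cumulant expansion of \cite{KKP}. Note that $|\g_j|\le N$ always. For a sufficiently large fixed $p_0$ put
$$
|F|_*=\max_{p\le p_0}\Big\{\|\nabla^pF(\g)\|_{L^2}+N^{-10}\sup_{[-N,N]^k}|\nabla^pF|\Big\}.
$$

\head{Lemma 5.} {\it Let the entries be as in Theorem 3, and let $F$ depend on $n$ coordinates. With the polynomials $W_j$ of Lemma 3 for $T=3$,
$$
\E\g_jF(\g)=\la W_j\ra+O_\prec(\ep_n|F|_*),
\eqno(21)
$$
where $\ep_n=\eta\Lambda+\eta\Lambda^2/M$ and $\Lambda=1+\sqrt{n/M}$.}

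\pf{Proof.} It suffices to show that (8) holds with an additional error $O_\prec(\ep_n\|\Pi\|\,|F|_*)$, because the proof of (12) uses (8) with total weight $O_\prec(1)$.

For $\tau=(a,\mu)$ write $\partial_\tau=\partial/\partial Y_\tau$ and
$$
S_0=(GY)_{a\mu},\qquad S_1=G_{aa},\qquad S_2=(Y^*GY)_{\mu\mu}-1=z\big((Y^*Y-z)^{-1}\big)_{\mu\mu}.
$$
Then
$$
\begin{gathered}
\partial_\tau S_0=-S_0^2-S_1S_2,\qquad\partial_\tau S_1=-2S_0S_1,\qquad\partial_\tau S_2=-2S_0S_2,\\
\partial_\tau X(\zeta)=-2\partial_\zeta S_0.
\end{gathered}
\eqno(22)
$$
By (F1), $S_1$ and $S_2$ differ by $O_\prec(M^{-1/2})$ from nonrandom bounded functions with bounded $z$-derivatives. Let $y$ be the column $\mu$ of $Y$, and let $G^{(\mu)}$ be the resolvent with this column removed. Then $S_0=-S_2(G^{(\mu)}y)_a$. Given $G^{(\mu)}$, the last factor is a sum of independent terms with variance $\I G^{(\mu)}_{aa}/(N\I z)$. Hence $S_0\prec M^{-1/2}$.

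From (22) and Cauchy's formula, $\partial_\tau^lX_u\prec M^{-1/2}+\eta$ for $l\ge1$. Restricting $\g$ to the $n$ relevant coordinates, we get $|\partial_\tau^l\g|\prec\Lambda$. By (22) again, these bounds persist when $Y_\tau$ is replaced by any number of modulus at most $M^{-1/2}$.

We also need the Gram matrix
$$
\sum_\tau\partial_\tau\g_i\,\partial_\tau\g_j=4\eta^{-2}\Tr H(f_i'f_j')(H/\eta).
\eqno(23)
$$
We have $\sum_j|f_j'|\lesssim1$ and $\eta t|f_i'(t)|\lesssim f_i(t)$ for $t\ge0$. So the absolute row sums of (23), and hence its norm, are $O_\prec(N/\eta)$.

Let $\Phi=P(X)F_1(\g)$, with $P$ a monomial and $F_1=\partial^\beta F$. In the proof of (10), replace Gaussian integration by parts by the formula \cite[Lemma 3.1]{HK2}
$$
\E Y_\tau f(Y_\tau)=\sum_{r<R}\frac{\kappa_{r+1}(Y_\tau)}{r!}\E f^{(r)}(Y_\tau)+{\cal R}.
$$
Here $\kappa_{r+1}$ is the cumulant of order $r+1$ and, for any $t>0$,
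$$
{\cal R}\lesssim\E|Y_\tau|^{R+1}\sup_{[-t,t]}|f^{(R)}|+\E|Y_\tau|^{R+1}{\bf 1}_{|Y_\tau|>t}\,\sup|f^{(R)}|.
$$
The term $r=1$ gives (8), and the terms $r=0,2$ vanish. A term with $r\ge3$ adds to (8) a bounded combination of expectations of scalar products of $\nabla^pF_1(\g)$ with tensors
$$
{\cal T}=\eta N^{-(r+1)/2}\sum_\tau\partial_\tau^{l_0}(S_0P)\;\partial_\tau^{l_1}\g\otimes\dots\otimes\partial_\tau^{l_p}\g ,
$$
where $l_0+\dots+l_p=r$ and $l_1,\dots,l_p\ge1$.

Note that $\Lambda/\sqrt N\lesssim N^{-1/2}+M^{-1}$. The triangle inequality gives $|{\cal T}|\prec\eta N^{(3-r)/2}\Lambda^p$. This is at most $\eta\Lambda$ when $p\le r-2$. If $p\ge r-1$, one of $l_1,\dots,l_p$ equals $1$. Using the norm of (23) for that factor, we obtain
$$
|{\cal T}|\prec\eta N^{(3-r)/2}M^{-1/2}\Lambda^{p-1}\max_\tau|\partial_\tau^{l_0}(S_0P)|.
$$
For $p=r-1$ this is again $O_\prec(\eta\Lambda)$. For $p=r$ we have $l_0=0$, and it is $O_\prec(\eta\Lambda^2/M)$.

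In ${\cal R}$ take $t=M^{-1/2}$. The quantities $S_0,S_1,S_2$ are always $O(\eta^{-1})$, so exceptional events and the second part of ${\cal R}$ are negligible. The first part contributes $O_\prec(\eta N^{3/2}(\Lambda/\sqrt N)^RN^{10}|F|_*)$, which is negligible for large $R$. All bounds are uniform in $|\zeta-\omega|\le1/2$, so they hold for the Taylor coefficients as well.\fin

\pf{Proof of Theorem 3.} Let $\alpha<4/5$. Let $\bar\g$ and $\Sigma$ be the mean and covariance of $\g$ for Gaussian entries. By (13) and (16), $\Sigma=C+o(1)$ in operator norm, and
$$
\|W_j-\bar\g_j-(\Sigma\theta)_j\|\prec\ep/M .
$$
Put $\tilde\g=\g+\sigma Z$ and $\Sigma_\sigma=\Sigma+\sigma^2$, and let $p$ be the density of $\tilde\g$. Take smooth compactly supported $\phi_j$ with $\sum\phi_j^2\le1$, and put $F_j(x)=\E\phi_j(x+\sigma Z)$. Bessel's inequality for Hermite polynomials gives $|\nabla^rF_j(x)|^2\le r!\,\sigma^{-2r}\E\phi_j(x+\sigma Z)^2$. Hence $\sum_j|F_j|_*\lesssim\sqrt k$. Also
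$$
\E\tilde\g_j\phi_j(\tilde\g)=\E\g_jF_j(\g)+\sigma^2\E\partial_jF_j(\g).
$$
Apply (21), sum over $j$, and take the supremum over $(\phi_j)$. We obtain
$$
\int|\Sigma_\sigma\nabla p+(x-\bar\g)p|\,dx\prec\sqrt k\,(\ep_k+\ep/M)\lesssim\eta^{1/2}+M^{-1/2}+\Delta_2 .
$$
The right side is bounded by a negative power of $N$. The $L^1$ case of (6), for the Gaussian law with mean $\bar\g$ and covariance $\Sigma_\sigma$, gives the first assertion.

Let $\alpha>4/5$. Compare (21) with (16) for monomials in $x_i,x_j$ of degree at most $5$. For these $\ep_n\lesssim\eta$. So the corresponding $\kappa_{j,\beta}/\beta!$ equal the coefficients of $W_j$ up to $O_\prec(\eta)$. In particular, the moduli of the mixed cumulants of $\g_i$ and $\g_j$ of order at most $6$ have sum $O_\prec(1)$ over $i\ne j$. Formula (5) remains true for $p=3$, since $\eta M^2$ is a negative power of $N$.

Put $y=x-\E\tilde\g$ and $P_3=\sum y_j^3$. It follows that, under the law of $\tilde\g$, the covariance of $y$ has norm $O_\prec(1)$, and
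$$
\E P_3\asymp kM^{-2},\qquad{\rm Var}\,P_3\prec k.
\eqno(24)
$$

Suppose that, along a subsequence, some Gaussian law $\nu'$ is at distance at most $1-\delta$ from the law of $\tilde\g$. Let $P$ be a polynomial of degree at most $3$. By Chebyshev's inequality, the set where $|P-\E P|^2\le(2/\delta){\rm Var}\,P$ has $\nu'$-measure at least $\delta/2$. By (F3) for $\nu'$,
$$
\|P-\E P\|_{L^2(\nu')}^2\lesssim{\rm Var}\,P .
\eqno(25)
$$
Use (25) first for linear $P$. Under $\nu'$, the mean $\bar y$ of $y$ satisfies $|\bar y|\prec1$, and the variances $s_j$ of the coordinates are $O_\prec(1)$. Since $\nu'$ is Gaussian,
$$
\int P_3\,d\nu'=\sum_j(\bar y_j^3+3\bar y_js_j)\prec\sqrt k .
$$
Now (24) and (25) for $P=P_3$ give $kM^{-2}\prec\sqrt k$. This is false for $\alpha>4/5$, and the second assertion follows.\fin

\end{document}
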